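\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nI}{\mathsf{I}}
\newcommand{\nh}{\mathsf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{High-SNR Sum Capacity of Restricted Gaussian MIMO Two-Way Relay Channels with a Strong Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes with $M$ antennas each exchange messages through a relay with $N_R>M$ antennas. The multiple access and broadcast phases have equal length, and the encoders of the nodes use no feedback. For almost all channel matrices and any two positive weights, we determine the weighted rate sum capacity up to a term that vanishes at high SNR, provided that the ratio of relay power to node power is fixed and exceeds a threshold. The threshold depends on the matrices and the weights. The capacity lies strictly below the cut-set bound. It is achieved by lattice decoding on the common signal subspace and compress-and-forward on the rest. The converse covers all codes and all relay operations.
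\end{abstract}

\section{Introduction}

In two-phase bidirectional relaying, two nodes first transmit to a relay at the same time. The relay then broadcasts a signal from which each node, knowing its own message, recovers the other one. Wyrembelski, Oechtering, Bjelakovi\'c, Schnurr, and Boche \cite{WOBSB} found the capacity region of the Gaussian MIMO broadcast phase when the relay has decoded both messages. The relay is not required to decode, however, and the capacity of the two phases together is not known in general.

With one antenna at each terminal, lattice codes approach the cut-set bound at high SNR \cite{WNPS,NCL}. This extends to nodes that have at least as many antennas as the relay \cite{YCP,KKE}. If the relay has more antennas, the two uplink signals occupy different subspaces. For this case Yuan, Yang, and Collings \cite{YYC} combine decoding and lattice computation according to the angles between the subspaces. At high SNR they come within a constant per node antenna of the cut-set bound on the rate sum. Compress-and-forward is studied in \cite{SOS,GTN} and attains the optimal diversity-multiplexing tradeoff in the setting of \cite{GGP}. We know of no published result that identifies the high-SNR capacity of this channel in a case where it differs from the cut-set bound.

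We give such a result for restricted encoders, phases of equal length, and a relay whose power is a sufficiently large fixed multiple of the node power. Let $d\ge1$ be the number of principal angles between the uplink subspaces that are neither $0$ nor $\pi/2$. Under rank conditions that hold for almost all channels with $N_R>M$, the rates that maximize a weighted rate sum at high SNR are given by
\begin{equation}
 e^{-R_k/d}=e^{-C_k/d}+e^{-D_k/d},\qquad k=1,2. \label{eq:intro}
\end{equation}
Here $C_k$ is the capacity of the uplink of node $k$, and $[D_1,D_2]$ is a boundary point of the region of \cite{WOBSB}. In the $d$ oblique dimensions of each link, the noise of the two hops therefore adds up, and no digital processing at the relay avoids this.

The scheme uses known ingredients. The main work is the converse, which has to account for structured codes that let the relay remove noise by decoding a combination of codewords. We show that the rate lost by such structure exceeds the downlink rate that it saves. Converses below the cut-set bound for one-way relaying appear in \cite{WBO,LO,EGN}. Like \cite{Oz,EGN}, we use an auxiliary receiver. We also use the I-MMSE formula \cite{GSV} and a martingale of the kind familiar from stochastic localization \cite{Eld}.\footnote{\emph{Notation}: Logarithms are natural, $\bar k=3-k$, $(\cdot)^H$ is the Hermitian transpose, and $\succeq$ is the positive semidefinite order. Unless stated otherwise, $o(1)$ refers to $P\to\infty$.}

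\section{Preliminaries}

Node $k$ has $N_k$ antennas and the relay has $N_R$. One use of each phase is described by
\begin{align*}
 y_R&=H_1x_1+H_2x_2+z,\\
 v_k&=G_kx_R+z_k,\qquad k=1,2.
\end{align*}
The output $v_k$ is observed by node $\bar k$, the destination of the message of node $k$. The noises are independent, each with law $\CN(0,I)$. The complex matrices are fixed and known to all terminals. The channel is \emph{reciprocal} if $G_k=H_{\bar k}^T$.

\begin{definition}
A \emph{restricted code} of length $n$ uses each phase $n$ times. Node $k$ maps its message $W_k$ to a codeword $X_k$ of energy at most $nP$. The messages are independent and uniform. The relay maps its received block $Y_R$ to a block $X_R$ of energy at most $nP_R$. Node $\bar k$ estimates $W_k$ from its received block $V_k$ and from $W_{\bar k}$.
\end{definition}

\begin{definition}
A pair $[R_1,R_2]$ is \emph{achievable} if there are restricted codes with at least $e^{nR_k}$ messages at node $k$ whose average error probabilities vanish as $n\to\infty$. For weights $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$, the \emph{weighted rate sum capacity} $R^\star_\lambda$ is the supremum of $\lambda_1R_1+\lambda_2R_2$ over achievable pairs.
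\end{definition}

Rates are thus counted per use of one phase. Put
\begin{align*}
 C_k&:=\max_{Q\succeq0,\ \tr Q\le P}\log\det(I+H_kQH_k^H),\\
 D_k(Q)&:=\log\det(I+G_kQG_k^H),
\end{align*}
and $C_\lambda:=\lambda_1C_1+\lambda_2C_2$. The region of \cite{WOBSB} consists of the pairs dominated by $[D_1(Q),D_2(Q)]$ for some $Q\succeq0$ with $\tr Q\le P_R$.

Let $m_k=\rank H_k$. By the singular value decomposition, the column spaces of $H_1$ and $H_2$ have orthonormal bases $(u_{1,i})$ and $(u_{2,j})$ with $u_{1,i}^Hu_{2,j}=0$ for $i\ne j$ and $u_{1,i}^Hu_{2,i}\in[0,1]$.

\begin{definition}
The pair $u_{1,i},u_{2,i}$ is \emph{oblique} if $c_i:=u_{1,i}^Hu_{2,i}$ lies in $(0,1)$. We number the oblique pairs $1,\dots,d$.
\end{definition}

Every other basis vector is common to both bases or orthogonal to the other column space. We write $b_k\in\C^d$ for the oblique coordinates of $H_kx_k$ and $a_k\in\C^{m_k-d}$ for the remaining ones. The oblique pairs span mutually orthogonal planes. In the basis $u_{1,i},u_{2,i}$ of the $i$th plane, the relay observes
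\begin{equation}
 \begin{bmatrix}b_{1,i}\\ b_{2,i}\end{bmatrix}+\CN(0,\Sigma_i^0),\qquad
 \Sigma_i^0:=\begin{bmatrix}1&c_i\\ c_i&1\end{bmatrix}^{-1}. \label{eq:zf}
\end{equation}

\section{Weighted Rate Sum Capacity}

For $d\ge1$ define
\begin{align}
 \Psi(C,D)&:=-d\log\big(e^{-C/d}+e^{-D/d}\big),\nonumber\\
 F_\lambda&:=\max_{Q\succeq0,\ \tr Q\le P_R}\ \sum_{k=1}^2\lambda_k\Psi\big(C_k,D_k(Q)\big). \label{eq:F}
\end{align}
Achievability uses the following condition.
\begin{itemize}
\item[(A)] $\rank G_k=m_k$ for $k=1,2$, and neither of $\ker G_1$ and $\ker G_2$ contains the other.
\end{itemize}
Every reciprocal channel with $m_1=m_2$ and $d\ge1$ satisfies (A). If $N_1=N_2=M<N_R$, then almost all channels, and almost all reciprocal channels, satisfy (A) with $m_k=M$ and $d=\min\{M,N_R-M\}$.

\begin{theorem}\label{thm}
Let $d\ge1$ and fix the weights.
\begin{enumerate}
\item There are $\epsilon>0$, depending only on $c_1,\dots,c_d$ and the weights, and $K<\infty$, depending only on $H_1,H_2$, such that for all $P\ge1$ and all $G_1,G_2,P_R$,
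\[
 R^\star_\lambda\le\max\{F_\lambda,\ C_\lambda-\epsilon\}+KP^{-1/2}.
\]
\item If (A) holds and $P_R=\rho P$ with fixed $\rho>0$, then $R^\star_\lambda\ge F_\lambda-o(1)$.
\item If (A) holds, there is $\rho_0<\infty$, depending on the matrices and the weights, such that for $P_R=\rho P$ with any fixed $\rho\ge\rho_0$,
\[
 R^\star_\lambda=F_\lambda+o(1).
\]
For $P,\rho\ge1$, the gap $C_\lambda-F_\lambda$ lies between two positive constant multiples of $\rho^{-\min\{m_1,m_2\}/d}$.
\end{enumerate}
\end{theorem}

Part 3 follows from the first two. Under (A) and for $P,\rho\ge1$ we have $C_k=m_k\log P+O(1)$. Also $D_k(Q)\le m_k\log(\rho P)+O(1)$ for every admissible $Q$, with equality for $Q=(\rho P/N_R)I$. Since $C-\Psi(C,D)=d\log(1+e^{(C-D)/d})$, the claim on the gap follows. In particular $F_\lambda\ge C_\lambda-\epsilon$ for large $\rho$.

\subsection{Proof of Achievability}

Let $Q$ attain \eqref{eq:F} and write $D_k=D_k(Q)$. Fix $\zeta>0$ and put
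\[
 q_k:=(1+\zeta)e^{(C_k-D_k)/d}.
\]
For fixed $\rho$ we have $D_k\le C_k+O(1)$ and $F_\lambda\ge C_\lambda-O(1)$. Since $\Psi(C,D)\le\min\{C,D\}$, the $q_k$ stay in a compact subset of $(0,\infty)$ as $P\to\infty$.

\subsubsection{Input blocks}

An LQ factorization gives orthonormal input coordinates $x_k'\in\C^{m_k-d}$ and $x_k''\in\C^d$ with
\[
 a_k=L_k'x_k',\qquad b_k=M_kx_k'+L_k''x_k'',
\]
where $L_k'$ and $L_k''$ are invertible. Then
\[
 C_k=m_k\log(P/m_k)+\log|\det L_k'\det L_k''|^2+o(1).
\]
We treat $n_0$ channel uses as one symbol, with $n_0$ large depending on $P$. Let $\epsilon'=(\log P)^{-2}$. By Poltyrev's theorem \cite{Pol}, for large $n_0$ there is a lattice $\Lambda\subset\C^{n_0}$ of covolume at most $(\pi e)^{n_0}e^{n_0\epsilon'}$ whose closest point decoder errs with probability at most $\epsilon'$ in noise $\CN(0,I)$.

Consider the blocks $x_k'$ of energy at most $n_0(m_k-d)P/m_k$ for which every row of $L_k'x_k'$ lies in a prescribed coset of $\Lambda$. Averaged over the cosets, their number is a ratio of volumes. We can therefore choose the cosets, and let $x_k'$ be uniform on a set of such blocks, so that
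\[
 \tfrac1{n_0}H(x_k')=(m_k-d)\log\tfrac{P}{m_k}+\log|\det L_k'|^2+o(1).
\]
The entries of $x_k''$ are independent $\CN(0,P/m_k)$, independent of $x_k'$.

\subsubsection{Descriptions at the relay}

Along each basis vector that is not oblique, the relay sees a point of a known coset of $\Lambda$ in noise. This point is a row of $a_1$, a row of $a_2$, or a sum of two such rows. Let $J_0$ collect the closest possible noiseless values. Some decision is wrong with probability at most $N_R\epsilon'$, and the alphabets have size $e^{n_0O(\log P)}$. If $J_0$ is correct, then $J_0$ and $x_{\bar k}'$ determine $x_k'$. Fano's inequality gives
\begin{equation}
 H(J_0|x_1',x_2')+H(x_k'|J_0,x_{\bar k}')=n_0\,o(1). \label{eq:J0}
\end{equation}

Let $J_1$ result from rounding every real coordinate of \eqref{eq:zf} down to a multiple of $\log P$, and put $J=(J_0,J_1)$. Finally let
\[
 \hat y_k:=(u_{k,i}^Hy_R)_{i\le d}+\CN(0,q_kI),
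\]
with independent test channel noise. Given $x_{\bar k}$, the description $\hat y_k$ is equivalent to $b_k$ in white noise of variance $1+q_k$.

\subsubsection{Information estimates}

Given $x_1',x_2'$ and all noises, every real coordinate of $b_1$ and $b_2$ is Gaussian with variance of order $P$. Shift such a coordinate by two noises of bounded variance, independent of the inputs. The expected number of grid points between the two shifted values is $O(1/\log P)$. The two rounding indices thus differ by an integer of vanishing mean absolute value, whose entropy vanishes. With \eqref{eq:J0} this shows $H(J|\hat y_k,x_k',x_{\bar k})=n_0\,o(1)$. Hence
\begin{align}
 I(y_R;J,\hat y_k|x_{\bar k})&\le H(x_k')+I(y_R;\hat y_k|x_k',x_{\bar k})+n_0\,o(1)\nonumber\\
 &=n_0\big(C_k-d\log q_k+o(1)\big)\nonumber\\
 &=n_0\big(D_k-d\log(1+\zeta)+o(1)\big), \label{eq:need}\\
 I(x_k;J,\hat y_k|x_{\bar k})&\ge I(x_k';J_0|x_{\bar k})+I(x_k'';\hat y_k|x_k',x_{\bar k})\nonumber\\
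 &=n_0\big(C_k-d\log(1+q_k)+o(1)\big). \label{eq:get}
\end{align}
Since $J_1$ locates each entry of $\hat y_k$ with mean square error $O(\log^2P)$, we also have
\begin{equation}
 \pi_k:=\tfrac1{n_0}I(y_R;\hat y_k|J,x_{\bar k})\le2d\log\log P+O(1). \label{eq:priv}
\end{equation}

\subsubsection{Encoding and decoding}

The nodes use random codebooks with independent symbols from the laws above. The relay superimposes a common layer and two private layers. Private layer $k$ is sent along a vector in $\ker G_{\bar k}\setminus\ker G_k$, so only node $\bar k$ receives it. Its power is chosen to give capacity $\pi_k+1/P$. By \eqref{eq:priv} this power is $o(P)$.

The common layer is Gaussian with covariance $(1-o(1))Q$. With the private layer treated as noise, it offers node $\bar k$ a mutual information of at least $D_k-\pi_k-o(1)$ per channel use. For large $P$ this exceeds $H(J|x_{\bar k})/n_0$, by \eqref{eq:need}.

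As in \cite{Tun}, every sequence of $J$'s is assigned an independent common codeword. Node $\bar k$ looks for the sequence that is typical with its own input and whose codeword is typical with its output. This succeeds by the preceding inequality. The node then subtracts the common layer and decodes its private layer. That layer carries a Wyner--Ziv index for $\hat y_k$ with side information $(J,x_{\bar k})$, for which any rate above $\pi_k$ suffices. Finally the node decodes $W_k$ from $(J,\hat y_k,x_{\bar k})$. These are the usual covering and packing steps of compress-and-forward \cite[Ch.~11, 16]{EK}, with the usual arbitrarily small power back-off.

\subsubsection{Achievable rates}

By \eqref{eq:get}, the rates $C_k-d\log(1+q_k)-o(1)$ are achievable. They are at least $\Psi(C_k,D_k)-d\log(1+\zeta)-o(1)$. Since $\zeta$ is arbitrary, part 2 follows. \hfill$\blacksquare$

\subsection{Proof of Weak Converse}

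Fix a code of length $n$. Let $X=(X_1,X_2)$ and $Q=\E[X_RX_R^H]/n$, and define
\[
 r_k:=\tfrac1nI(X_k;V_k|X_{\bar k}),\qquad \Delta_k:=\tfrac1nI(Y_R;V_k|X).
\]
Fano's inequality gives $R_k\le\liminf_nr_k$ along any reliable sequence of codes. The quantity $\Delta_k$ is the downlink rate spent on uplink noise. By the chain rule and the Gaussian maximum entropy bound,
\begin{equation}
 r_k+\Delta_k=\tfrac1nI(Y_R;V_k|X_{\bar k})\le\tfrac1nI(X_R;V_k)\le D_k(Q). \label{eq:down}
\end{equation}
It remains to show that $\Delta_1$ and $\Delta_2$ must be large when the rates are close to $C_1$ and $C_2$.

For $\nu\ge1$, add independent Gaussian noise to the block $(a_k,b_k)$, with variance $1$ on $a_k$ and $\nu$ on $b_k$. Let $\nh_k(\nu)$ be the differential entropy of the result, divided by $dn$. It increases with $\nu$. Because $(a_k,b_k)$ is the image of $x_k$ under a matrix of full row rank, the noise can be regarded as an extra input of power $O(\nu)$. The maximum entropy bound then gives
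\begin{equation}
 \nh_k(\nu)\le\frac{C_k+m_k\log\pi e}{d}+\frac{K_0\nu}{P}, \label{eq:maxent}
\end{equation}
where $K_0$ depends only on $H_1,H_2$. For a constant $\eta\in(0,1)$, to be fixed in Lemma~\ref{lem:margin}, put
\[
 \delta_k:=\nh_k(3)-\nh_k(1+\eta)\ge0,\qquad \delta:=\delta_1+\delta_2.
\]
Thus $\delta_k$ measures the structure of codebook $k$ that is still visible in noise slightly stronger than that of the channel.

We first need a concavity property of entropy along paths on which some noise variances grow while others shrink. The computation follows the pattern of \cite{Vil}. See \cite{PP} for Hessians of entropy with respect to matrix parameters.

\begin{lemma}\label{lem:concave}
Let $\Xi$ be a finitely valued real random vector and $Z$ an independent standard Gaussian vector. Let $\Sigma(x)$ be a smooth path of positive definite matrices with
\[
 \Sigma''+\Sigma'\Sigma^{-1}\Sigma'\preceq0.
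\]
Then $h(\Xi+\Sigma(x)^{1/2}Z)$ is concave in $x$.
\end{lemma}
\begin{IEEEproof}
Let $f$ be the density of $\Xi+\Sigma^{1/2}Z$ and $v=\nabla\log f$. Since $f$ is a finite Gaussian mixture, all differentiations and integrations by parts below are valid. For symmetric $\Theta$ write $\partial_\Theta=\sum_{i,j}\Theta_{ij}\partial_i\partial_j$ and $\chi=\partial_\Theta f/f$.

When $\Sigma$ moves linearly in direction $\Theta$, the density has derivative $\frac12\partial_\Theta f$. The first derivative of the entropy is therefore $\frac12\E[v^T\Theta v]$. Using $\partial_\Theta\log f=\chi-v^T\Theta v$, the second derivative is
\begin{align*}
 &-\tfrac14\!\int\partial_\Theta f\;\partial_\Theta\log f-\tfrac14\E[\chi^2]\\
 &\qquad=-\tfrac12\E[\chi^2]+\tfrac14\!\int(\partial_\Theta f)\,v^T\Theta v\\
 &\qquad=-\tfrac12\E[\chi^2]-\tfrac12\E\big[(\Theta v)^T(\nabla^2\log f)\,\Theta v\big].
\end{align*}
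The matrix $\nabla^2\log f+\Sigma^{-1}$ is the posterior covariance of $\Sigma^{-1}\Xi$, so it is positive semidefinite. The last expression is thus at most $\frac12\E[v^T\Theta\Sigma^{-1}\Theta v]$. Along the path, the second derivative is at most $\frac12\E[v^T(\Sigma'\Sigma^{-1}\Sigma'+\Sigma'')v]\le0$.
\end{IEEEproof}

From now on we consider $k=1$; the other case is symmetric. Let $Y=S+Z$ be the components of $Y_R$ along $u_{1,1},\dots,u_{1,d}$, where $S$ is a function of $X$ and $Z$ is noise. Let $A$ be the components of $Y_R$ in the orthogonal complement. Then $Z$ is independent of $(X,A)$. We regard $Y,S,Z$ as real vectors of dimension $N=2dn$, scaled so that $Z$ is standard Gaussian. For such vectors we write
\[
 \ip{\xi}{\xi'}:=\tfrac1N\E[\xi^T\xi'],\qquad\|\xi\|^2:=\ip{\xi}{\xi},
\]
and we use the normalized information $\nI:=I/(dn)=2I/N$.

The next lemma says that, if $\delta$ is small, the relay can estimate almost nothing about the noise in $Y$, even when that noise is slightly reduced.

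\begin{lemma}\label{lem:margin}
There are $\eta\in(0,1)$ and $\tau\in(0,\frac14)$, depending only on $c_1,\dots,c_d$, with the following property. If $Z_+\sim\mathcal N(0,(1-\tau)I)$ is independent of $(X,A)$, then
\[
 \big\|\E[Z_+|A,S+Z_+]\big\|^2\le\delta/\tau.
\]
\end{lemma}
\begin{IEEEproof}
Express $Y_R$ in the coordinates \eqref{eq:zf} on the oblique planes and in orthonormal coordinates elsewhere. Let $O(\Sigma)$ be this vector with the noise covariances $\Sigma_i^0$ replaced by $\Sigma_i$. Consider the path
\[
 \Sigma_i(x)=(1-2\tau)\Sigma_i^0+x\diag(1,-1)-x^2I.
\]
Let $(n_1,n_2)$ have covariance $\Sigma_i(x)$, and let $E_1$ be an independent $\CN(0,1)$ variable. At $x=\tau=0$ we have three facts:
\begin{itemize}
\item $\Sigma_i''=-2I$, and $\Sigma_i'\Sigma_i^{-1}\Sigma_i'$ has operator norm $1+c_i<2$.
\item $\Var(n_1|n_2)=1$, with $x$-derivative $1-c_i^2>0$.
\item $\Var(n_2|n_1+E_1)=1+c_i^2\Var(n_1|n_1+E_1)\in(1,2)$.
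\end{itemize}
Choose $x_0>0$ small, and then $\tau$ and $\eta$ small. By continuity we can arrange that Lemma~\ref{lem:concave} applies on $[-x_0,x_0]$, that $\Sigma_i(\pm x_0)+I\succeq\Sigma_i^0$, and that at $x=x_0$ both conditional variances lie in $[1+\eta,2]$ for all $i$.

Start from $O=O(\Sigma(x_0))$. Add independent unit noise $E_1$ to the first coordinate of every oblique plane, at every time. Because $E_1$ is independent of $X_2$ and of the noises $n_2$, the entropy grows by
\[
 I(E_1;O+E_1)\le I(E_1;O+E_1|X_2,n_2).
\]
Under this conditioning, what remains of $O$ is $(a_1,b_1)$ in independent noise, together with pure noise coordinates. The noise has variance $1$ on $a_1$ and variances in $[1+\eta,2]$ on $b_1$. Adding $E_1$ keeps these variances at most $3$. The growth is therefore at most $dn\delta_1$.

Next add independent unit noise to the second coordinates. Conditioning on $X_1$ and $n_1+E_1$ shows in the same way that the entropy grows by at most $dn\delta_2$. Consequently
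\[
 h(O(\Sigma^0))\le h(O(\Sigma(x_0)+I))\le h(O(\Sigma(x_0)))+dn\delta.
\]
By symmetry the same holds at $-x_0$. Lemma~\ref{lem:concave} now gives
\begin{equation}
 h\big(O((1-2\tau)\Sigma^0)\big)\ge h\big(O(\Sigma^0)\big)-dn\delta. \label{eq:margin}
\end{equation}

Put $\hat h(w):=\frac2Nh(A,S+\sqrt wZ)$. Reducing the noise in $Y$ alone lowers the entropy no more than reducing it on the whole oblique planes. So \eqref{eq:margin} implies $\hat h(1)-\hat h(1-2\tau)\le\delta$. The function $\hat h$ is increasing and concave, and de Bruijn's identity gives
\[
 \hat h'(1-\tau)=(1-\tau)^{-2}\big\|\E[Z_+|A,S+Z_+]\big\|^2.
\]
Since $\tau\hat h'(1-\tau)\le\hat h(1-\tau)-\hat h(1-2\tau)\le\delta$, the lemma follows.
\end{IEEEproof}

The following tradeoff is the core of the converse. Its error term is linear in $\delta$ with a small coefficient, which is what leads to an exact answer.

\begin{lemma}\label{lem:trade}
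There are $\bar q\in(0,1)$ and $K_1$, depending only on $c_1,\dots,c_d$, and $K_2$, depending only on $H_1,H_2$, such that for $0<q\le\bar q$, $P\ge1$, and $k=1,2$,
\begin{align*}
 L_k(q)&:=\frac{C_k-r_k+q\Delta_k}{d}-\log(1+q)-q\log\Big(1+\frac1q\Big)\\
 &\ge\frac{\delta_k}4-K_1\delta\,q\log\Big(1+\frac1q\Big)-\frac{K_2}{\sqrt P}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $k=1$ and $V=V_1$. We use only that $V$ is generated from $(A,Y)$ and that $\Delta_1$ is finite. Put
\[
 \beta=1+1/q,\qquad \kappa_0=3/\eta,\qquad \ell_0=11/\tau.
\]
Take $\bar q$ so small that $q\le\bar q$ implies
\begin{gather*}
 \beta\ge\max\{8,\kappa_0,\ell_0\},\qquad \frac{\beta^2}{\beta^2+\kappa_0}\ge1-\frac\tau2,\\
 (1+q)^2(1+1/\kappa_0)\le1+\eta.
\end{gather*}

\emph{Step 1: A martingale.}
Let $B_s$ be a standard Brownian motion in $\R^N$, independent of everything else. Put
\begin{gather*}
 T_s=sZ+B_s,\qquad \cF_s=\sigma(X,A,V,T_u:u\le s),\\
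 e_s=Z-\E[Z|\cF_s],\qquad \theta_s=\E[\beta Z-B_s|\cF_s].
\end{gather*}
Future increments of $B$ are independent of $(Z,B_s,\cF_s)$, so $\theta_s$ is a martingale. Hence $\vartheta(s):=\|\theta_s\|^2-\beta(\beta-1)$ is nondecreasing, and
\[
 \|\theta_{s'}-\theta_s\|^2=\vartheta(s')-\vartheta(s)\qquad(s'\ge s).
\]
Since $\beta Z-B_s=(\beta+s)Z-T_s$, we have
\begin{equation}
 (\beta+s)e_s=\beta Z-B_s-\theta_s. \label{eq:es}
\end{equation}
The orthogonality principle then gives
\begin{equation}
 \|e_s\|^2=\frac{\beta^2+s-\|\theta_s\|^2}{(\beta+s)^2}=\frac1{\beta+s}-\frac{\vartheta(s)}{(\beta+s)^2}. \label{eq:mmse}
\end{equation}
In particular $\vartheta$ is continuous, as the minimum mean square error is.

The I-MMSE formula \cite{GSV} states that the normalized information in such a Gaussian observation is the integral of the normalized minimum mean square error. It also holds under conditioning. Therefore
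\[
 \frac{\Delta_1}d\ge\nI(T_s;V|X,A)=\int_0^s\Big(\frac1{1+u}-\|e_u\|^2\Big)du.
\]
Letting $s\to\infty$ and using Fubini's theorem, we get
\begin{equation}
 \frac{\Delta_1}d\ge\log\beta+\frac{\vartheta(0)}\beta+\int_0^\infty\frac{d\vartheta(u)}{\beta+u}. \label{eq:Delta}
\end{equation}
It follows that
\[
 \cS:=\int_0^\infty\frac{qu}{(\beta+u)^2}\,d\vartheta(u)
\]
is finite and nonnegative.

\emph{Step 2: An auxiliary receiver.}
For $0<\kappa\le\kappa_0$ let
\[
 U=S+(1+q)T_\kappa/\kappa.
\]
Its noise has variance $\nu=(1+q)^2(1+\kappa)/\kappa$. By the chain rule, and since $V$ is generated from $(A,Y)$,
\begin{align}
 r_1/d&\le\nI(X_1;A,U|X_2)+\nI(X;V|A,U)\nonumber\\
 &=\nI(X_1;A,U|X_2)+\nI(X;Y|A,U)\nonumber\\
 &\quad-\nI(X;Y|A,U,V). \label{eq:aux}
\end{align}
The first term equals $\nh_1(\nu)-\frac{m_1}d\log\pi e-\log\nu$. If $\kappa=\kappa_0$, then $\nu\le1+\eta$ and $\nh_1(\nu)\le\nh_1(3)-\delta_1$. By \eqref{eq:maxent} the first term is thus at most $C_1/d-\log\nu-\delta(\kappa)$, where
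\[
 \delta(\kappa):=\begin{cases}\delta_1-3K_0/P,&\kappa=\kappa_0,\\ -K_0\nu/P,&\kappa<\kappa_0.\end{cases}
\]
The difference $U-Y$ is Gaussian with variance $q^2(\beta^2+\kappa)/\kappa$, and $Z$ has variance $1/(1+\kappa)$ given $T_\kappa$. Hence
\[
 \nI(X;Y|A,U)\le\log\frac{q^2(\beta^2+\kappa)(1+\kappa)}{\kappa}=\log\frac{\nu(\beta^2+\kappa)}{\beta^2}.
\]

For the last term of \eqref{eq:aux} and $s\ge\kappa$, let $\cG_s$ be generated by $(A,U,V)$ and the observations
\[
 (u-\kappa)Y+B_u-B_\kappa,\qquad\kappa\le u\le s.
\]
Then $\sigma(X,\cG_s)\subset\cF_s$. Moreover $T_s$ is measurable with respect to $\sigma(X,\cG_s)$, and given $(X,A,V)$ it is a sufficient statistic for $Z$. So $\E[Y|X,\cG_s]=\E[Y|\cF_s]$. Put
\[
 \Gamma_s:=\E[Y|\cF_s]-\E[Y|\cG_s].
\]
Data processing and the I-MMSE formula, with and without conditioning on $X$, give $\nI(X;Y|A,U,V)\ge\int_\kappa^\infty\|\Gamma_s\|^2ds$. Altogether,
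\begin{equation}
 \frac{C_1-r_1}d\ge\delta(\kappa)-\log\frac{\beta^2+\kappa}{\beta^2}+\int_\kappa^\infty\|\Gamma_s\|^2ds. \label{eq:loss}
\end{equation}

\emph{Step 3: A test vector.}
Put $\omega=\kappa/(q(\beta^2+\kappa))$. Then $Z_*:=Z-\omega(U-Y)$ is independent of $U-Y$ and has variance $\sigma^2=\beta^2/(\beta^2+\kappa)$. Direct calculation gives
\begin{gather*}
 1+\omega=\frac{\beta(\beta+\kappa)}{\beta^2+\kappa}\le2,\\
 p:=\frac{(1+\omega)^2}{\sigma^2}=\frac{(\beta+\kappa)^2}{\beta^2+\kappa}\le4.
\end{gather*}
Define
\[
 \gamma=\frac{1-\tau}{\sigma^2}\in\Big[\frac34,1-\frac\tau2\Big],\qquad
 \ell=\frac{\gamma^2(1+\omega)^2}{(1-\tau)(1-\gamma)}\le\ell_0.
\]
For fixed $s\ge\kappa$, let
\[
 Z_+=\gamma Z_*+\gamma(1+\omega)(B_{s+\ell}-B_s)/\ell.
\]
Its variance and its covariance with $Z_*$ both equal $1-\tau$. Thus $Z_*-Z_+$ is independent of $(X,A,Z_+)$. We can also write
\begin{equation}
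 Z_*=(1+\omega)Z-\omega(1+q)T_\kappa/\kappa. \label{eq:Zstar}
\end{equation}
Hence $Z_+$ is a linear combination of $T_{s+\ell}-T_s$ and $T_\kappa$, and is $\cF_{s+\ell}$-measurable. Put
\[
 \phi=\gamma^{-1}\E[Z_+|A,S+Z_+],\qquad \xi=Z_*-\phi.
\]
Lemma~\ref{lem:margin} gives $\|\phi\|^2\le2\delta/\tau$. Also $\ip{\phi}{Z_*}=\ip{\phi}{Z_+}=\gamma\|\phi\|^2$, so $\|\xi\|^2\le\sigma^2$.

The observation $S+Z_*$ is $S+Z_+$ plus independent noise. Therefore
\begin{align*}
 \E[\phi|A,S+Z_*]&=\gamma^{-1}\E[Z_+|A,S+Z_*]\\
 &=\E[Z_*|A,S+Z_*].
\end{align*}
The triple $(A,Y,U)$ is equivalent to $(A,S+Z_*,U-Y)$, and $U-Y$ is independent of $(X,A,Z_*,Z_+)$. It follows that $\E[\xi|A,Y,U]=0$. Given $(A,Y,U)$, the vector $\xi$ is independent of $V$ and of the increments of $B$ on $[\kappa,s]$. Thus $\xi$ is orthogonal to both $Y$ and $\E[Y|\cG_s]$. Since $\Gamma_s=Y-\E[Y|\cG_s]-e_s$, we obtain from \eqref{eq:Zstar}
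\[
 -\ip{\Gamma_s}{\xi}=\ip{e_s}{\xi}=(1+\omega)\big(\|e_s\|^2-j_s\big),
\]
where $j_s:=\ip{e_s}{\phi}/(1+\omega)$.

To bound $j_s$, use \eqref{eq:es} and the $\cF_{s+\ell}$-measurability of $\phi$:
\[
 (\beta+s)\ip{e_s}{\phi}=\ip{\theta_{s+\ell}-\theta_s}{\phi}+\ip{B_{s+\ell}-B_s}{\phi}.
\]
Regression of $B_{s+\ell}-B_s$ on $Z_+$ shows that the last term equals $\gamma^2(1+\omega)\|\phi\|^2/(1-\tau)\le3\|\phi\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
 (\beta+s)j_s\le\sqrt{\tfrac{2\delta}\tau\big(\vartheta(s+\ell_0)-\vartheta(s)\big)}+\tfrac{6\delta}\tau=:\bar\jmath(s). \label{eq:j}
\end{equation}

\emph{Step 4: Estimating $\Gamma_s$.}
Let $\hat\xi=\xi/(1+\omega)-e_s$. Since $\Gamma_s$ is $\cF_s$-measurable, it is orthogonal to $e_s$. Step 3 therefore gives
\[
 \ip{\Gamma_s}{\hat\xi}=j_s-\|e_s\|^2,\qquad \|\hat\xi\|^2\le1/p-\|e_s\|^2+2j_s.
\]
Expanding $\|\Gamma_s+\alpha\hat\xi\|^2\ge0$ yields
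\[
 \|\Gamma_s\|^2\ge(2\alpha+\alpha^2)\|e_s\|^2-\alpha^2/p-2\alpha(1+\alpha)j_s.
\]
Choose $\alpha=p/(\beta+s-p)$, so that $0<2\alpha(1+\alpha)\le32/(\beta+s)$. Put
\[
 g(s):=\frac1{\beta+s-p}-\frac1{\beta+s}.
\]
Substituting \eqref{eq:mmse} and \eqref{eq:j}, we get
\begin{equation}
 \|\Gamma_s\|^2\ge g(s)+g'(s)\vartheta(s)-\frac{32\,\bar\jmath(s)}{(\beta+s)^2}. \label{eq:Gamma}
\end{equation}
From $\beta+\kappa-p=(\beta+\kappa)\beta(\beta-1)/(\beta^2+\kappa)$ we find
\[
 g(\kappa)=\frac q\beta,\qquad\int_\kappa^\infty g(s)\,ds=\log\frac{\beta^2+\kappa}{\beta^2}+\log(1+q).
\]
Fubini's theorem gives
\[
 \int_\kappa^\infty\! g'\vartheta\,ds=-\frac q\beta\vartheta(0)-\int_0^\infty\! g(\max\{u,\kappa\})\,d\vartheta(u).
\]
Insert \eqref{eq:Gamma} into \eqref{eq:loss} and add $q$ times \eqref{eq:Delta}. The terms with $\vartheta(0)$ cancel, and we obtain
\begin{equation}
 L_1(q)\ge\delta(\kappa)+\int_0^\infty w_\kappa(u)\,d\vartheta(u)-\cE, \label{eq:master}
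\end{equation}
where
\begin{align*}
 w_\kappa(u)&:=\frac q{\beta+u}-g(\max\{u,\kappa\}),\\
 \cE&:=32\int_0^\infty\frac{\bar\jmath(s)}{(\beta+s)^2}\,ds.
\end{align*}

\emph{Step 5: Two choices of $\kappa$.}
The function $(\beta+u)^2g(u)$ is decreasing. For $u\ge\kappa$ this gives $g(u)\le q(\beta+\kappa)^2/(\beta(\beta+u)^2)$. For $u\le\kappa$ we have $w_\kappa(u)=-qu/(\beta(\beta+u))$. Since $\kappa\le\beta$, both cases imply
\begin{equation}
 w_\kappa(u)\ge\frac{q\,(u-3\min\{u,\kappa\})}{(\beta+u)^2}. \label{eq:w}
\end{equation}
With $\kappa=\kappa_0$, the bounds \eqref{eq:master} and \eqref{eq:w} give
\begin{equation}
 L_1(q)\ge\delta_1-2\cS-\cE-3K_0/P. \label{eq:first}
\end{equation}
Next, $\vartheta(s)-\vartheta(0)\le\|\theta_s\|^2\le\beta^2+s$, so
\[
 \int_0^\infty\!\frac{d\vartheta(u)}{(\beta+u)^2}=2\!\int_0^\infty\!\frac{\vartheta(s)-\vartheta(0)}{(\beta+s)^3}\,ds\le2.
\]
With $\kappa=P^{-1/2}$ we have $\nu\le8\sqrt P$, and therefore
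\begin{equation}
 L_1(q)\ge\cS-\cE-(6+8K_0)P^{-1/2}. \label{eq:second}
\end{equation}

It remains to bound $\cE$. If $s\le u\le s+\ell_0$, then $\beta+s\ge(\beta+u)/2$. Also $\min\{u,\ell_0\}(1+u)\le(1+\ell_0)u$. By Fubini's theorem,
\[
 \int_0^\infty\frac{(1+s)\big(\vartheta(s+\ell_0)-\vartheta(s)\big)}{(\beta+s)^2}\,ds\le\frac{4(1+\ell_0)\cS}q.
\]
Furthermore,
\[
 \int_0^\infty\frac{ds}{(1+s)(\beta+s)^2}\le\frac{\log\beta}{\beta(\beta-1)}\le q^2\log\beta.
\]
The Cauchy--Schwarz inequality now gives
\begin{align*}
 \cE&\le32\sqrt{\tfrac{8(1+\ell_0)}\tau\,\cS\,\delta\,q\log\beta}+\tfrac{192}\tau\,\delta q\\
 &\le\cS/4+K_1\delta\,q\log\beta,
\end{align*}
with $K_1$ depending only on $\tau$. Add $\frac14$ times \eqref{eq:first} to $\frac34$ times \eqref{eq:second}. The terms with $\cS$ cancel, which proves the lemma with $K_2=6+8K_0$.
\end{IEEEproof}

We can now finish the converse. Let $\lambda_{\min}=\min\{\lambda_1,\lambda_2\}$, and choose $q_0\in(0,\bar q]$ with
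\[
 K_1q_0\log(1+1/q_0)\le\lambda_{\min}/8.
\]
The function $q\log(1+1/q)$ is increasing. For any $q_1,q_2\in(0,q_0]$, the terms with $\delta_1,\delta_2$ in Lemma~\ref{lem:trade} therefore have a nonnegative weighted sum, and
\begin{equation}
 \sum_{k=1}^2\frac{\lambda_k}{1+q_k}L_k(q_k)\ge-K_2P^{-1/2}. \label{eq:sum}
\end{equation}
Write $D_k=D_k(Q)$ and define
\[
 \Psi_q(C,D):=\frac{C+qD-d\log(1+q)-dq\log(1+1/q)}{1+q}.
\]
By \eqref{eq:down} we have $r_k\le\Psi_{q_k}(C_k,D_k)-dL_k(q_k)/(1+q_k)$. With \eqref{eq:sum} this gives
\[
 \lambda_1r_1+\lambda_2r_2\le\sum_{k=1}^2\lambda_k\Psi_{q_k}(C_k,D_k)+dK_2P^{-1/2}.
\]

Take $q_k=\min\{q_0,e^{(C_k-D_k)/d}\}$. If $q_k=e^{(C_k-D_k)/d}$, then $\Psi_{q_k}(C_k,D_k)=\Psi(C_k,D_k)\le C_k$. Otherwise $D_k<C_k-d\log q_0$, and so $\Psi_{q_0}(C_k,D_k)\le C_k-d\log(1+q_0)$. If the first case holds for both nodes, the sum is at most $F_\lambda$. If not, it is at most $C_\lambda-\epsilon$ with
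\[
 \epsilon=\lambda_{\min}\,d\log(1+q_0).
\]
Neither bound depends on $n$ or on the code. This proves part 1 with $K=dK_2$. \hfill$\blacksquare$

\section{Discussion}

The function $\Psi$ is concave and increasing in $D$, so \eqref{eq:F} is a convex optimization problem. Its derivative in $D$ is $q/(1+q)$ with $q=e^{(C-D)/d}$. An optimal $Q$ therefore also solves the weighted rate sum problem of \cite{WOBSB}, with the effective weights
\[
 \frac{\lambda_kq_k}{1+q_k},\qquad q_k=e^{(C_k-D_k(Q))/d}.
\]
The broadcast region of \cite{WOBSB} thus describes the downlink exactly at high SNR, even though the relay does not decode the messages.

Under (A) and for large $\rho$, we have $D_k\ge C_k$ for isotropic $Q$, and the cut-set bound on the weighted rate sum is $C_\lambda$. Theorem~\ref{thm} shows that the gap to this bound does not vanish as $P\to\infty$. It decays only as $\rho^{-\min\{m_1,m_2\}/d}$. For almost all channels with $N_1=N_2=M$, the exponent is $1$ if $N_R\ge2M$, and $M/(N_R-M)$ if $M<N_R<2M$.

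As an example, take a reciprocal channel with single-antenna nodes whose unit norm channel vectors form an angle $\psi\in(0,\pi/2)$. Then $d=1$. The two downlink gains sum to at most $\rho P(1+\cos\psi)$, and the bisecting beam attains this with equal gains. By concavity it is optimal for equal weights. For $\rho\ge\rho_0(\psi)$ the largest rate sum $R_1+R_2$ is therefore
\[
 2\log P-2\log\Big(1+\frac1{\rho\cos^2(\psi/2)}\Big)+o(1).
\]
Decode-and-forward gives $2\log P+\log\sin^2\psi$, and lattice computation after projection gives $2\log P+2\log\cos^2(\psi/2)$, both up to $o(1)$ \cite{YYC}. Neither improves as $\rho$ grows.

The example also shows that a threshold is needed. At $\rho=1$ the lattice rates still fit into the downlink region, and their sum exceeds the displayed expression. We have not optimized $\rho_0$. The value produced by the proof grows without bound as an oblique angle approaches $0$ or $\pi/2$, or as a weight approaches $0$.

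\section{Conclusion}

We determined the high-SNR weighted rate sum capacity of the restricted Gaussian MIMO two-way relay channel with phases of equal length. The result requires at least one oblique pair of uplink directions, condition (A), and a sufficiently large fixed ratio of relay power to node power. The optimal rates combine the uplink capacities with the bidirectional broadcast region through \eqref{eq:intro}. The exact capacity at finite SNR, weaker relays, and encoders that use past downlink outputs are not settled here.

\begin{thebibliography}{19}

\bibitem{WOBSB}
R.~F. Wyrembelski, T.~J. Oechtering, I.~Bjelakovi\'c, C.~Schnurr, and H.~Boche, ``Capacity of Gaussian MIMO bidirectional broadcast channels,'' arXiv:0803.3773, 2008.

\bibitem{WNPS}
M.~P. Wilson, K.~Narayanan, H.~D. Pfister, and A.~Sprintson, ``Joint physical layer coding and network coding for bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp. 5641--5654, 2010.

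\bibitem{NCL}
W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Capacity of the Gaussian two-way relay channel to within 1/2 bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010, arXiv:0902.2438.

\bibitem{YCP}
H.~J. Yang, J.~Chun, and A.~Paulraj, ``Asymptotic capacity of the separated MIMO two-way relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{KKE}
A.~Khina, Y.~Kochman, and U.~Erez, ``Physical-layer MIMO relaying,'' arXiv:1102.5357, 2011.

\bibitem{YYC}
X.~Yuan, T.~Yang, and I.~B. Collings, ``Multiple-input multiple-output two-way relaying: A space-division approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013, arXiv:1209.3702.

\bibitem{SOS}
C.~Schnurr, T.~J. Oechtering, and S.~Sta\'nczak, ``Achievable rates for the restricted half-duplex two-way relay channel,'' in \emph{Proc. 41st Asilomar Conf. Signals, Systems, and Computers}, 2007.

\bibitem{GTN}
D.~G\"und\"uz, E.~Tuncel, and J.~Nayak, ``Rate regions for the separated two-way relay channel,'' in \emph{Proc. 46th Allerton Conf.}, 2008.

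\bibitem{GGP}
D.~G\"und\"uz, A.~Goldsmith, and H.~V. Poor, ``MIMO two-way relay channel: Diversity-multiplexing tradeoff analysis,'' arXiv:0812.3642, 2008.

\bibitem{WBO}
X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{LO}
J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{EGN}
A.~El~Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{Oz}
L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

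\bibitem{Eld}
R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{Pol}
G.~Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{Tun}
E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{Vil}
C.~Villani, ``A short proof of the `concavity of entropy power','' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{PP}
M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\end{thebibliography}

\end{document}
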